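# Two square-root thresholds for data-driven multiple testing under general dependence

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask when the oracle procedure based on the local index of significance can be matched if the joint distribution of the hidden states is only known to lie in a given family. Its members may be arbitrary distributions with at most $s$ non-zero states. No stationarity, mixing or identifiability of the dependence is required. The noise law is known, and the non-null densities are separated from the null ones. For independent noise we find two sharp thresholds, in the worst case over families of $N$ models. Plugging in the maximum likelihood estimate is asymptotically optimal if and only if $N=o(\sqrt s)$. Some procedure is asymptotically optimal if and only if $\log N=o(\sqrt s)$. This second limit is reached by Bayesian averaging, and also by plugging in one draw from a fractional posterior. With a large multiple of $\sqrt s$ candidates, the maximum likelihood procedure can have a false discovery rate near 1, even though the candidates are almost indistinguishable in total variation. The positive results extend to Gaussian noise with a known correlation matrix, with $s$ divided by its largest eigenvalue. They cover hidden Ising models on arbitrary graphs, including at phase transitions.

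*Keywords*: Empirical Bayes methods; False discovery rate; Fractional posterior; Hidden Markov random field; Local index of significance; Random coding

## 1. Introduction

Non-null hypotheses often occur together, in neighbouring voxels, consecutive weeks or connected genes. Sun and Cai (2009) showed how to exploit this when controlling the false discovery rate, FDR. They modelled the hidden states by a Markov chain and ranked the hypotheses by the local index of significance, LIS, which is the posterior probability of the null given all the data. They proved that the resulting oracle is matched asymptotically when a consistent estimate, such as the maximum likelihood estimate (MLE), replaces the true parameter. They closed by asking for a theory under general dependence, and they identified the estimation step as a main obstacle.

The oracle itself extends readily (Tang and Zhang, 2007; Sun *et al.*, 2015). The data-driven theory has mostly advanced one model at a time, through consistent estimation. Examples are non-parametric hidden Markov models (Abraham *et al.*, 2022) and noisy block models (Rebafka *et al.*, 2022). For hidden Markov random fields, Liu *et al.* (2012) and Shu *et al.* (2015) developed plug-in procedures but left their optimality open. Zhao and Sun (2023) obtained finite sample FDR control with any working model by computing LIS from modified data. Han and Zhang (2026) treated independent effects under correlated Gaussian noise, with a coordinatewise oracle as the benchmark. To our knowledge, it has not been determined how large a family of arbitrary dependence structures can be if the full oracle is still to be matched.

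We determine this size, both for the maximum likelihood procedure and for the best possible procedure. Table 1 gives the answers.

**Table 1.** Condition for asymptotic optimality over every family of $N$ models with at most $s$ non-zero states (independent noise, separated densities)

| *Procedure* | *Necessary and sufficient condition* |
|---|---|
| Plug in the MLE | $N=o(\sqrt s)$ |
| Plug in a draw from a fractional posterior | $\log N=o(\sqrt s)$ |
| Average LIS over the posterior | $\log N=o(\sqrt s)$ |
| Best possible procedure | $\log N=o(\sqrt s)$ |

Consistent estimation turns out not to be the decisive issue. It is unnecessary, because two models whose likelihoods agree to within a factor $\exp\{o(\sqrt s)\}$ give nearly the same LIS values. It is also no safeguard. We construct families in which every possible estimate is close to the truth in total variation for the whole data vector, and yet almost all discoveries of the maximum likelihood procedure are false. The MLE selects a model that happens to contain one configuration closely matching the noise, and then reports that configuration with confidence. Differences between empirical and fully Bayesian multiplicity adjustment were studied in another setting by Scott and Berger (2010). Here the two tolerate exponentially different numbers of models.

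Our proofs draw on several earlier ideas. Verdú (2010) showed that the excess error of a mismatched Bayes estimate in Gaussian noise, integrated over the signal-to-noise ratio, is proportional to a relative entropy. We need a bound at one fixed noise level, for general densities, and for a model selected from the data. We obtain it from an entropy production identity and a Cauchy–Schwarz step like the one that bounds the total influence of a monotone Boolean function (O'Donnell, 2014). Fractional posteriors have long been used to simplify consistency theory (Walker and Hjort, 2001; Bhattacharya *et al.*, 2019). The lower bounds use random codes near capacity (Polyanskiy *et al.*, 2010), soft covering (Cuff, 2016) and extremes of the kind seen in the random energy model (Derrida, 1981).

Section 2 sets out the model and the criterion. Section 3 gives the procedures and their guarantees, and Section 4 shows that the thresholds are sharp. Section 5 discusses limitations. Appendices A and B contain the proofs.

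## 2. Compound decision problem under general dependence

### 2.1. The model

Let $\xi=(\xi_1,\ldots,\xi_m)$ be hidden states in a space $\Xi$. The set $\Xi_0\subset\Xi$ of null states contains a reference state 0, and $\theta_i=I(\xi_i\notin\Xi_0)$ indicates a non-null hypothesis. Each state $z$ has a distribution $F_z$ with a positive density $f_z$. Given $\xi$, the data $X=(X_1,\ldots,X_m)$ have a known positive joint density with marginals $f_{\xi_i}$.

A *model* is any distribution of $\xi$ under which at most $s$ coordinates differ from 0. Taking $s=m$ imposes no restriction. When $\Xi_0=\{0\}$, $s$ bounds the number of non-null hypotheses. Since $\xi_i$ may be an effect size, an unknown non-null distribution is part of the model. Mixtures of models are models. For a model $P$, let $p$ be the density of $X$, and write
$$T_i^P=P(\theta_i=0\mid X),\qquad T^P=(T_1^P,\ldots,T_m^P)$$
for its LIS values. Divergences between models always refer to their laws of $X$.

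We make two assumptions. Neither restricts the dependence among the hypotheses.

*Assumption 1* (noise).

(a) For each $i$ there is a statistic $U_i$ such that $X$ is a function of $(X_i,U_i)$, and $X_i$ is independent of $U_i$ given $\xi$.

(b) There is a $\kappa\ge1$ such that, for all non-negative functions $g_i$,
$$E\Big\{\prod_i g_i(X_i)\,\Big|\,\xi\Big\}\le\prod_i E\{g_i(X_i)^\kappa\mid\xi\}^{1/\kappa}.$$

Conditionally independent observations satisfy this with $U_i=X_{-i}$ and $\kappa=1$. So does $X\mid\xi\sim N(\xi,\Sigma)$, for a non-singular correlation matrix $\Sigma$, with $U_i=X-\Sigma_{\cdot i}X_i$ and $\kappa=\lambda_{\max}(\Sigma)$. This $U_i$ is the conditioning statistic of Fithian and Lei (2022). Part (b) is then theorem 1 of Chen *et al.* (2015), which gives the displayed inequality whenever $\kappa I-\Sigma$ is positive semidefinite. Han and Zhang (2026) use that theorem for a similar purpose.

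*Assumption 2* (separation). For every $\eta>0$ the following hold.

(a) There are a set $A$ and a constant $M$ such that, for all $z\in\Xi$, $F_z(A^c)\le\eta$ and $M^{-1}\le f_z/f_0\le M$ on $A$.

(b) There is a bounded function $\psi(x,y)$ such that, for all $z\in\Xi$,
$$\int\Big|I(z\in\Xi_0)f_z(x)-f_0(x)\int\psi(x,y)f_z(y)\,dy\Big|\,dx\le\eta .$$

Part (b) says that the null component of a mixture can be read from the mixture. Without some such condition, the oracle is not identified even for independent tests. Appendix B.3 verifies assumption 2 in two cases:

(i) $\Xi=\{0,1\}$ and $\Xi_0=\{0\}$, with any two distinct positive densities;

(ii) $F_z=N(z,1)$, with null states $|z|\le a_0$ and non-null states $a_1\le|z|\le a_2$, where $0\le a_0<a_1<a_2$.

### 2.2. Validity and optimality

Throughout, $m\to\infty$, the densities $f_z$ and the level $\alpha\in(0,1)$ are fixed, and $s/\kappa\to\infty$. A procedure, possibly randomized, makes $R$ rejections, of which $N_{10}$ are false and $N_{11}$ are true. As in Sun and Cai (2009), probabilities include the randomness of the hidden states.

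*Definition 1.* A procedure is *valid* at level $\alpha$ under a sequence of models $P_m$ if $(N_{10}-\alpha R)_+=o_P(s)$. It is *optimal* over families $\mathcal P_m$ if, under every sequence $P_m\in\mathcal P_m$,

(a) it is valid at level $\alpha$, and

(b) $N_{11}\ge N_{11}'-o_P(s)$ for every competitor that is valid at some level $\alpha'<\alpha$. The competitor may know $P_m$.

If $R/s$ is bounded away from 0 in probability, validity gives $\mathrm{FDR}\le\alpha+o(1)$. In general, choose $\varepsilon_m\to0$ such that $P(N_{10}-\alpha R>\varepsilon_m^2s)\to0$ uniformly over $\mathcal P_m$, and reject nothing when $R<\varepsilon_ms$. This gives $\mathrm{FDR}\le\alpha+o(1)$ uniformly and loses $o(s)$ discoveries.

The strict inequality $\alpha'<\alpha$ is needed to accommodate LIS values that pile up at $\alpha$. We constrain the realized errors because a constraint on their mean can be exploited by erratic rules (Heller and Rosset, 2021; Nie and Wu, 2023).

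For scores $T\in[0,1]^m$ with ordered values $T_{(1)}\le\cdots\le T_{(m)}$, the step-up rule of Sun and Cai (2009) rejects the hypotheses with the $k$ smallest scores, where
$$k=\max\Big\{j:\ \sum_{l\le j}T_{(l)}\le\alpha j\Big\}.\tag{1}$$
The oracle applies rule (1) to $T^P$. It is optimal under any sequence of models, by lemma 4 below. Definition 1 therefore asks a data-driven procedure to do as well as the oracle.

## 3. Data-driven procedures and their optimality

### 3.1. Three procedures

Let $\{P_\vartheta\}$ be a family of models with densities $p_\vartheta$ and LIS vectors $T^\vartheta$. Let $\Lambda$ be a prior on $\vartheta$, and fix $\beta\in(0,1)$. We apply rule (1) to one of three score vectors.

(a) Procedure ML uses $T^{\hat\vartheta}$, where $\hat\vartheta$ maximizes $p_\vartheta(X)$.

(b) Procedure FP uses $T^{\tilde\vartheta}$, where $\tilde\vartheta$ is one draw from the fractional posterior, proportional to $p_\vartheta(X)^\beta\Lambda(d\vartheta)$.

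(c) Procedure BA uses the Bayesian average $T^Q$, where $Q=\int P_\vartheta\,\Lambda(d\vartheta)$.

### 3.2. A stability inequality

All the positive results follow from one finite sample inequality. The true model need not belong to the family.

**Theorem 1.** Let assumptions 1 and 2 hold, and let $\beta\in(0,1)$ and $\eta>0$. There is a constant $C$, depending only on $\beta$, $\eta$ and the densities $f_z$, with the following property. For any model $P$ and any prior $\Lambda$ on models, let $\tilde\vartheta$ be drawn as in procedure FP, and put $Z=\int\{p_\vartheta(X)/p(X)\}^\beta\Lambda(d\vartheta)$. Then, for all $K\ge0$,
$$E_P\big\{(\|T^{\tilde\vartheta}-T^P\|^2-\eta s)_+\,I(Z\ge e^{-K})\big\}\le C(1+K)\sqrt{\kappa s}.\tag{2}$$

Taking $\Lambda$ to be a point mass and $\beta=\frac12$ gives, for any two models $P$ and $Q$,
$$E_P\big[(\|T^Q-T^P\|^2-\eta s)_+\,I\{p(X)\le e^Kq(X)\}\big]\le C(1+K)\sqrt{\kappa s}.\tag{3}$$
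Thus a fixed model that fits the data nearly as well as the truth has nearly the true LIS values. The bound does not involve $m$.

### 3.3. Asymptotic optimality

**Theorem 2.** Let assumptions 1 and 2 hold. Suppose that $K_m=o\{\sqrt{s/\kappa}\}$ and that, for every $P\in\mathcal P_m$,
$$\Lambda_m\{\vartheta:\ \mathrm{KL}(P\,\|\,P_\vartheta)\le K_m\}\ge e^{-K_m}.\tag{4}$$
Then FP and BA are optimal over $\mathcal P_m$. In particular, with the uniform prior they are optimal over any family of $N$ models with $\log N=o\{\sqrt{s/\kappa}\}$.

**Theorem 3.** Under assumptions 1 and 2, ML is optimal over any family of $N=o\{\sqrt{s/\kappa}\}$ models.

Condition (4) concerns only prior mass. It is easily checked for hidden random fields.

**Corollary 1.** Fix $b\ge1$ and $0<a_1<a_2$. Consider the following family.

(a) The mass function of $\theta$ is proportional to $\pi_0(\theta)\exp\{\phi^{\mathrm T}t(\theta)\}$, with $\phi\in[-b,b]^d$ unknown. Here $\pi_0$ is any given distribution on configurations with at most $s$ ones, and $t$ is any given statistic with $|t_j|\le m^b$.

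(b) Null hypotheses have $\xi_i=0$. The other $\xi_i$ are drawn independently from an unknown distribution with $L$ atoms in $\{a_1\le|z|\le a_2\}$.

(c) $X\mid\xi\sim N(\xi,\Sigma)$, for a known correlation matrix with $\lambda_{\min}(\Sigma)\ge m^{-b}$.

If $(d+L)\log m=o\{\sqrt{s/\lambda_{\max}(\Sigma)}\}$, then FP and BA, with uniform priors on $\phi$, the atoms and their weights, are optimal over this family.

With $s=m$ and independent noise, corollary 1 covers hidden Ising models on any graph with $o(\sqrt m/\log m)$ unknown parameters. The parameter set may contain critical points and regions of phase coexistence.

## 4. Sharpness of the thresholds

Neither threshold can be raised, whatever the two densities may be.

**Theorem 4.** Let the noise be independent, and let $\Xi=\{0,1\}$ and $\Xi_0=\{0\}$. Let $f_0$ and $f_1$ be any distinct positive densities, and let $s\le m$ tend to infinity.

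(a) For every $c>0$ there are families with at most $\exp(c\sqrt s)$ members over which no procedure is optimal.

(b) For every $c>0$ there are families with at most $c\sqrt s$ members such that ML is not valid under some sequence of members.

(c) For every $\varepsilon>0$ there are a constant $c$ and families with at most $c\sqrt s$ members such that, for all large $m$, any two members are within $\varepsilon$ in total variation, while ML has $\mathrm{FDR}\ge1-\varepsilon$ under some member.

The failures in (a) and (b) occur along every subsequence. Theorems 2–4 therefore establish Table 1. By theorem 2, FP and BA are optimal over the families in (b) and (c).

A bound on the number of parameters cannot rescue ML. Joining consecutive members in (c) by mixtures gives a one-parameter family whose likelihood is still maximized at one of the original members.

## 5. Discussion

The results separate two possible reasons for failing to match the oracle. A family may be too large for any procedure, which can happen once its logarithmic size reaches $\sqrt s$. Much earlier, maximizing the likelihood can overfit. The second problem is avoided by averaging, or by sampling a single model from a flattened likelihood.

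The thresholds are worst-case statements. Our counterexamples are built from random codes, and a particular family, such as a regular hidden Markov model, may behave better. Sharpness is proved for independent noise only. We do not treat an unknown noise correlation, effects that approach the null or grow with $m$, or finite sample FDR control for every fixed configuration. Finally, we make no claim about computation: evaluating LIS can be difficult even when the model is known.

## Appendix A: Proofs of main results

Constants $C$ and $c_0>0$ may change from line to line.

### A.1. Proof of theorem 1

We may assume that $\eta\le1$. Put $\eta_0=\eta/28$. The following two lemmas are proved in Appendix B.

**Lemma 1.** Let $h(z,x)$ take values in an interval of length $B$, with $h(0,\cdot)=0$. Put $\tilde H=\sum_i[h(\xi_i,X_i)-E\{h(\xi_i,X_i)\mid\xi\}]$. Under every model, $E(e^{t\tilde H})\le\exp(\kappa st^2B^2/8)$ for all real $t$, and $E(\tilde H^2)\le\kappa sB^2/4$.

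**Lemma 2.** There are a set $A$, a constant $M$ and a bounded $\psi$ with the following properties. For all $z$, $F_z(A^c)\le\eta_0$ and $M^{-1}\le f_z/f_0\le M$ on $A$. The residuals
$$\Delta_z(x)=I(z\in\Xi_0)f_z(x)-f_0(x)\int_A\psi(x,y)f_z(y)\,dy,\qquad x\in A,$$
satisfy $\int_A|\Delta_z|\le6\eta_0$ and $\Delta_0=0$.

*Step 1: change of measure.* Add $P$ to the family with weight $e^{-K}$, and call the resulting measure $\Lambda'$. Its mass is at most 2. Write
$$\lambda_\vartheta=\frac{p_\vartheta(X)}{p(X)},\qquad Z'=Z+e^{-K},\qquad \omega(d\vartheta)=\frac{\lambda_\vartheta^\beta\,\Lambda'(d\vartheta)}{Z'}.$$
On $\{Z\ge e^{-K}\}$ the conditional law of $\tilde\vartheta$ is at most $2\omega$. It therefore suffices to bound
$$E_P\int(\|T^\vartheta-T^P\|^2-\eta s)_+\,\omega(d\vartheta).\tag{5}$$
Jensen's inequality gives $E_PZ'\le2$. Also $\log Z'\ge-K$, and $\log^2z\le z$ for $z\ge1$. Hence
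$$E_P\log^2Z'\le K^2+2.\tag{6}$$

For $\tilde H$ as in lemma 1, put $\varphi_\vartheta=\{E_\vartheta(\tilde H\mid X)\}_+$. For $t>0$, Jensen's inequality gives
$$\beta t\int\varphi_\vartheta\,d\omega\le K+\log\int(e^{t\varphi_\vartheta}\lambda_\vartheta)^\beta\,d\Lambda',$$
$$E_P(e^{t\varphi_\vartheta}\lambda_\vartheta)^\beta\le(E_\vartheta e^{t\varphi_\vartheta})^\beta\le(1+E_\vartheta e^{t\tilde H})^\beta\le2\exp(\beta\kappa st^2B^2/8).$$
Thus $\beta t\,E_P\int\varphi_\vartheta\,d\omega\le K+\log4+\beta\kappa st^2B^2/8$. Optimizing over $t$ yields
$$E_P\int\{E_\vartheta(\tilde H\mid X)\}_+\,\omega(d\vartheta)\le B\{\kappa s(1+K)/\beta\}^{1/2}.\tag{7}$$

*Step 2: an identity at one coordinate.* Let $\nu=f_0/F_0(A)$ on $A$, and define
$$g(z,x)=I(x\in A)\Big\{\frac{F_z(A)\,\nu(x)}{f_z(x)}-1\Big\},\qquad G=\sum_ig(\xi_i,X_i).$$
This is the score of the perturbation that occasionally redraws an observation in $A$ from $\nu$. It takes values in $[-1,2M]$, has mean 0 under $f_z$, and vanishes for $z=0$. Lemma 1 therefore applies with $\tilde H=G$.

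Fix $i$ and condition on $U_i$. By assumption 1(a), the conditional densities of $X_i$ under $P$ and $P_\vartheta$ are
$$a(x)=E_P\{f_{\xi_i}(x)\mid U_i\},\qquad b_\vartheta(x)=E_\vartheta\{f_{\xi_i}(x)\mid U_i\}.$$
On $A$, both lie between $f_0/M$ and $Mf_0$. For bounded $h$, Bayes's formula gives
$$E_\vartheta\{h(\xi_i,X_i)\mid X\}=\frac{E_\vartheta\{h(\xi_i,x)f_{\xi_i}(x)\mid U_i\}}{b_\vartheta(x)}\quad\text{at }x=X_i.\tag{8}$$

Regard $\lambda_\vartheta$, $Z'$ and $\omega$ as functions of the value $x$ of $X_i$. The likelihood ratio $\lambda_\vartheta(x)$ equals $b_\vartheta(x)/a(x)$ times a function of $U_i$. For $x,y\in A$, put
$$r=r_\vartheta(x,y)=\frac{\lambda_\vartheta(y)}{\lambda_\vartheta(x)}=\frac{b_\vartheta(y)\,a(x)}{b_\vartheta(x)\,a(y)}\in[M^{-4},M^4].$$
Let $\langle\cdot\rangle$ denote the average over $\vartheta$ under $\omega_x$. Then $Z'(y)/Z'(x)=\langle r^\beta\rangle$ and $\omega_y=r^\beta\omega_x/\langle r^\beta\rangle$.

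Writing $a(A)=\int_Aa$, we first obtain
$$E_P\{g(\xi_i,X_i)\log Z'\mid U_i\}=\int_A\{a(A)\nu(x)-a(x)\}\log Z'(x)\,dx=\int_A\!\int_Aa(x)\nu(y)\log\langle r^\beta\rangle\,dy\,dx.$$
Next, at $X_i=y\in A$, formula (8) gives
$$E_\vartheta\{g(\xi_i,X_i)\mid X\}=\frac{\nu(y)}{b_\vartheta(y)}\int_Ab_\vartheta(x)\,dx-1=\frac{\nu(y)}{a(y)}\int_A\frac{a(x)}{r_\vartheta(x,y)}\,dx-1.$$
Averaging over $\omega_y$ and integrating against $a(y)$ gives
$$E_P\Big[\int E_\vartheta\{g(\xi_i,X_i)\mid X\}\,d\omega\,\Big|\,U_i\Big]=\int_A\!\int_Aa(x)\nu(y)\Big\{\frac{\langle r^{\beta-1}\rangle}{\langle r^\beta\rangle}-1\Big\}\,dy\,dx.$$
Add $1/\beta$ times the first identity to the last. The integrand multiplying $a(x)\nu(y)$ becomes
$$\Psi=\frac1\beta\log\langle r^\beta\rangle+\frac{\langle r^{\beta-1}\rangle}{\langle r^\beta\rangle}-1.$$

Put $v=r^\beta$ and $\mu=\langle v\rangle$. Because $\beta<1$, the function $v^{1-1/\beta}$ is strongly convex on the compact range of $v$. Hence $\langle r^{\beta-1}\rangle\ge\mu^{1-1/\beta}+c_0\langle(v-\mu)^2\rangle$, and
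$$\Psi\ge\{\mu^{-1/\beta}-1-\log\mu^{-1/\beta}\}+c_0\langle(v-\mu)^2\rangle\ge c_0\langle(v-1)^2\rangle\ge c_0\langle(r-1)^2\rangle.$$

*Step 3: summing over coordinates.* Define
$$D_{i\vartheta}=I(X_i\in A)\int_A\{r_\vartheta(X_i,y)-1\}^2\nu(y)\,dy.$$
Summing step 2 over $i$ gives
$$c_0\,E_P\int\sum_iD_{i\vartheta}\,d\omega\le\frac1\beta E_P(G\log Z')+E_P\int E_\vartheta(G\mid X)\,d\omega\le C(1+K)\sqrt{\kappa s}.\tag{9}$$
The last bound uses the Cauchy–Schwarz inequality, lemma 1 and bound (6) for the first term, and bound (7) for the second.

*Step 4: recovering LIS.* At $X_i=x\in A$, lemma 2 and formula (8) give
$$T_i^\vartheta=f_0(x)\int_A\psi(x,y)\frac{b_\vartheta(y)}{b_\vartheta(x)}\,dy+E_\vartheta\Big\{\frac{\Delta_{\xi_i}(X_i)}{f_{\xi_i}(X_i)}\,\Big|\,X\Big\}.$$
The same holds for $P$, with $a$ in place of $b_\vartheta$. The two leading terms differ by
$$\Big|\frac{f_0(x)}{a(x)}\int_A\psi(x,y)\,a(y)\{r_\vartheta(x,y)-1\}\,dy\Big|\le CD_{i\vartheta}^{1/2}.$$
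For $X_i\notin A$ we use $|T_i^\vartheta-T_i^P|\le(1-T_i^\vartheta)+(1-T_i^P)$. To combine the two cases, set
$$h(z,x)=I(x\in A)\frac{|\Delta_z(x)|}{f_z(x)}+I(z\notin\Xi_0,\ x\notin A).$$
This function is bounded, vanishes for $z=0$, and has mean at most $7\eta_0$ under $f_z$. With $h_i=h(\xi_i,X_i)$,
$$|T_i^\vartheta-T_i^P|\le CD_{i\vartheta}^{1/2}+E_P(h_i\mid X)+E_\vartheta(h_i\mid X).$$
If $0\le y\le1$ and $y\le d+e$ with $d,e\ge0$, then $y^2\le yd+e$, and so $y^2\le d^2+2e$. Therefore, with $\tilde H$ formed from $h$,
$$\|T^\vartheta-T^P\|^2\le C\sum_iD_{i\vartheta}+28\eta_0s+2E_P(\tilde H\mid X)+2E_\vartheta(\tilde H\mid X).$$
Bounds (7) and (9) and lemma 1 now show that expression (5) is at most $C(1+K)\sqrt{\kappa s}$. ∎

### A.2. From LIS values to discoveries

The next lemma shows that realized errors follow their posterior means. Montanari (2008) proved related decorrelation results by averaging over a small perturbation of the data. Here no perturbation is needed.

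**Lemma 3.** Under any sequence of models $P$, any procedure whose rejection set $\mathcal R$ has size $O_P(s)$ satisfies $N_{10}=\sum_{i\in\mathcal R}T_i^P+o_P(s)$.

*Proof.* Let $\Gamma=\mathrm{cov}_P(\theta\mid X)$ and $|\theta|=\sum_i\theta_i\le s$. For $e\in\mathbb R^m$ put
$$k_e(\theta)=\tfrac12+\tfrac14\exp\{|\theta|/(2s)\}\sin(e^{\mathrm T}\theta/\sqrt s)\in[\tfrac1{12},1].$$
Let $P^e$ be the model proportional to $k_e(\theta)P(d\xi)$. Its density satisfies $p^e\le12p$, and
$$\mathrm{cov}_P(\theta_i,k_e\mid X)=E_P(k_e\mid X)\,(T_i^P-T_i^{P^e}).$$
Inequality (3), with $P^e$ as the true model, therefore gives
$$E_P\sum_i\mathrm{cov}_P(\theta_i,k_e\mid X)^2\le E_{P^e}\|T^P-T^{P^e}\|^2\le\eta s+C\sqrt{\kappa s}.$$
Now draw $e$ from $N(0,I_m)$. Gaussian integration by parts gives $E_e\{e_jk_e(\theta)\}=\theta_j/(4\sqrt s)$. By Bessel's inequality,
$$E_e\,\mathrm{cov}_P(\theta_i,k_e\mid X)^2\ge\sum_j\Gamma_{ij}^2/(16s).$$
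As $\eta$ is arbitrary, the Frobenius norm satisfies $E_P\|\Gamma\|_{\mathrm F}^2=o(s^2)$. Given $X$ and $\mathcal R$, the variance of $N_{10}$ is at most $|\mathcal R|\,\|\Gamma\|_{\mathrm F}=o_P(s^2)$. Chebyshev's inequality completes the proof. ∎

**Lemma 4.** Let $\hat T\in[0,1]^m$ be computed from $X$ and independent randomization. Suppose that $\sum_i(1-\hat T_i)\le s$ and $\|\hat T-T^P\|^2=o_P(s)$. Then rule (1) applied to $\hat T$ satisfies both parts of definition 1 under $P$.

*Proof.* By lemma 3 and the Cauchy–Schwarz inequality, every rejection set $\mathcal R$ of size $O_P(s)$ has
$$N_{10}=\sum_{i\in\mathcal R}\hat T_i+o_P(s),\qquad N_{11}=\sum_{i\in\mathcal R}(1-\hat T_i)+o_P(s).\tag{10}$$
The set chosen by rule (1) satisfies $(1-\alpha)R\le\sum_i(1-\hat T_i)\le s$. Validity follows from equations (10).

Let a competitor with rejection set $\mathcal R'$ be valid at level $\alpha'<\alpha$. Then $(1-\alpha')R'\le s+o_P(s)$, so equations (10) apply to it. Fix $\varepsilon>0$. If $R'<\varepsilon s$, then $N_{11}'<\varepsilon s$. Otherwise, outside an event of vanishing probability,
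$$\sum_{i\in\mathcal R'}\hat T_i\le\alpha'R'+o_P(s)\le\alpha R'.$$
Rule (1) then rejects at least the $R'$ smallest scores. Its sum of $1-\hat T_i$ is thus at least that over $\mathcal R'$, and equations (10) give $N_{11}\ge N_{11}'-o_P(s)$. ∎

The LIS vector of every model satisfies $\sum_i(1-T_i)\le s$. To prove optimality it remains only to bound $\|\hat T-T^P\|^2$.

### A.3. Proof of theorem 2

Let $\Lambda_0$ be $\Lambda_m$ conditioned on the set in (4). For $\gamma\in\{\beta,1\}$, put $Z_\gamma=\int(p_\vartheta/p)^\gamma\,d\Lambda_m$. By Jensen's inequality,
$$-\log Z_\gamma\le K_m+\int\{\log(p/p_\vartheta)\}_+\,d\Lambda_0.$$
The right-hand side is non-negative. Its mean is at most $2K_m+1$, since $E_P\{\log(p_\vartheta/p)\}_+\le E_P(p_\vartheta/p)=1$.

Choose $K=o\{\sqrt{s/\kappa}\}$ with $K/(1+K_m)\to\infty$. Then $P(Z_\gamma\ge e^{-K})\to1$, and $(1+K)\sqrt{\kappa s}=o(s)$. Apply inequality (2) for FP. For BA, note that $Z_1=q/p$ and apply inequality (3). As $\eta$ is arbitrary, both give $\|\hat T-T^P\|^2=o_P(s)$, and lemma 4 applies. ∎

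### A.4. Proof of theorem 3

The MLE satisfies $p_{\hat\vartheta}(X)\ge p(X)$. Summing inequality (3), with $K=0$, over the $N$ candidates gives
$$E_P(\|T^{\hat\vartheta}-T^P\|^2-\eta s)_+\le CN\sqrt{\kappa s}=o(s).$$
Lemma 4 applies. ∎

### A.5. Proof of theorem 4

*The construction.* Coordinates $i>s$ are null in every model. Their observations serve only as randomization. For $\rho\in(0,\frac12)$, put $f=(1-\rho)f_0+\rho f_1$ and $u=\rho f_1/f$. Fix $\tau>0$ with $1-5\tau>\alpha$. Since $u\to0$ pointwise as $\rho\to0$, we can fix $\rho$ such that $F_1(u>\tau)\le\tau$.

Draw a codebook $\mathcal C$ consisting of $N$ lists of $J$ words in $\{0,1\}^s$, with all entries independent Bernoulli$(\rho)$. Under model $P_w$, $\theta$ is uniform on list $w$. Let $\mathbb P$ be the law obtained by drawing $\mathcal C$, then a uniform $w$, and then $(\theta,X)$ from $P_w$. Under $\mathbb P$ the pairs $(\theta_i,X_i)$, $i\le s$, are independent and identically distributed. Given the position of the true word, the other words are independent of these pairs and of each other.

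For a word $v$, define
$$\iota(v)=\sum_{i\le s}\log\{f_{v_i}(X_i)/f(X_i)\}.$$
Let $\Pi_X$ be the law of independent Bernoulli$\{u(X_i)\}$ entries. It has density $e^{\iota(v)}$ with respect to the law of a fresh word.

The summands of $\iota(\theta)$ have mean $\mathcal I>0$ and variance $\sigma^2>0$. They have all moments, because they are at most $\log(1/\rho)$ and their negative exponentials have mean 1. Their conditional variances given $X_i$ have a positive mean, because $f_0\ne f_1$.

We use the following *selection principle*. If $0\le G\le1$ with $EG\ge p-o(1)$, and $\gamma\ge0$ with $E\gamma\to0$, then there are outcomes at which $G\ge p-o(1)$ and $\gamma\to0$. To see this, restrict to the event $\{\gamma\le(E\gamma)^{1/2}\}$, whose probability tends to 1.

The next lemma shows that, when the true word cannot be decoded, every long list of discoveries is mostly false.

**Lemma 5.** Let $\mathcal E=\{\iota(\theta)\le\log(NJ)-2\log s\}$. There is a function $\gamma(\mathcal C)$ with $\mathbb E\gamma\to0$ such that, for every codebook and every procedure,
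$$\mathbb P(\mathcal E,\ R\ge\rho s/2,\ N_{11}>5\tau R\mid\mathcal C)\le\gamma(\mathcal C).$$

*Proof.* For $B\subset\{1,\ldots,s\}$, let $\mathcal T_B$ be the set of words with $\sum_{i\in B}\{v_i-u(X_i)\}>\rho\tau s/2$. By Hoeffding's inequality, $\Pi_X(\mathcal T_B)\le\delta_s=\exp(-\rho^2\tau^2s/2)$. Put
$$W_B=\frac1{NJ}\sum_{v\in\mathcal C}e^{\iota(v)}I\{v\in\mathcal T_B,\ e^{\iota(v)}\le NJ/s^2\}.$$
Given $\mathcal C$, the position of the true word and $(X_i)_{i\le s}$ have joint density $(NJ)^{-1}e^{\iota(v)}\prod_if(X_i)$. Hence, for any data-dependent $B$,
$$\mathbb P(\mathcal E,\ \theta\in\mathcal T_B\mid\mathcal C)\le\int\max_BW_B\,df^{\otimes s}=:\gamma_1(\mathcal C).$$
For fixed $X$ and a random codebook, $s^2W_B$ is a sum of independent terms in $[0,1]$ with total mean at most $s^2\delta_s$. So $E\exp(s^2W_B)\le\exp(2s^2\delta_s)$. Summing over the $2^s$ sets and using Jensen's inequality gives $\mathbb E\gamma_1\le s^{-1}\log2+2\delta_s\to0$.

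Next, $\int uI(u>\tau)f=\rho F_1(u>\tau)\le\rho\tau$. The event
$$\sum_{i\le s}u(X_i)I\{u(X_i)>\tau\}>3\rho\tau s/2$$
therefore has a conditional probability $\gamma_2(\mathcal C)$ with $\mathbb E\gamma_2\to0$. Let $B$ be the set of rejected coordinates among the first $s$. Outside the last event and $\{\theta\in\mathcal T_B\}$, we have $N_{11}\le\tau R+2\rho\tau s$. This is at most $5\tau R$ when $R\ge\rho s/2$. Take $\gamma=\gamma_1+\gamma_2$. ∎

*Proof of part (a).* Take $N=\lfloor\exp(c\sqrt s)\rfloor$ and $J=\lceil\exp(s\mathcal I-c\sqrt s/2)\rceil$. Let
$$\mathcal G=\mathcal E\cap\{\iota(\theta)\ge\log(Js),\ |\theta|\ge3\rho s/4\}.$$
By the central limit theorem, $\mathbb P(\mathcal G)\to p_c=2\Phi\{c/(2\sigma)\}-1>0$.

Consider the following competitor, which knows $w$. If exactly one word of list $w$ has $\iota\ge\log(Js)$, it rejects the support of that word. Otherwise it rejects nothing. Let $\mathcal B$ be the event that a word of list $w$ other than the true one reaches this threshold. A fresh word has $Ee^{\iota}=1$, so $\mathbb P(\mathcal B)\le1/s$. Outside $\mathcal B$ the competitor makes no false discovery, and on $\mathcal G\setminus\mathcal B$ it finds all the non-null hypotheses.

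Select codebooks with $\mathbb P(\mathcal G\mid\mathcal C)\ge p_c-o(1)$ and $\gamma(\mathcal C)+\mathbb P(\mathcal B\mid\mathcal C)\to0$. Consider any procedure. On $\mathcal G\setminus\mathcal B$, apart from probability $\gamma(\mathcal C)$, one of two things happens:

(i) $R<\rho s/2$, so the procedure makes at least $\rho s/4$ fewer true discoveries than the competitor;

(ii) $N_{10}-\alpha R\ge(1-5\tau-\alpha)\rho s/2$.

Apply the selection principle again, now to $w$. This gives models $P_w$ under which the competitor is valid at level $\alpha/2$, while (i) or (ii) has probability at least $p_c-o(1)$. The procedure is not optimal.

*Proof of parts (b) and (c).* Fix $z\ge1$ and put $\zeta=1-\Phi(z)$. Take $N=\lfloor c\sqrt s\rfloor$ and $J=\lceil\exp(s\mathcal I+z\sigma\sqrt s)\rceil$. The event $\mathcal E'=\{\iota(\theta)\le\log J-2\log s\}$ is contained in $\mathcal E$ and has probability tending to $1-\zeta$.

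Under $\Pi_X$, $\iota$ is a sum of independent terms. By the central limit theorem and the law of large numbers, there are a constant $C_1$ and an event $\mathcal X$, determined by $X$ and of probability at least $1-\zeta-o(1)$, on which:

- the mean of this sum is within $C_1\sqrt s$ of $\log J$;
- its variance lies in $[s/C_1,C_1s]$;
- the third absolute central moments of its terms total at most $C_1s$;
- $\sum_{i\le s}u(X_i)\ge7\rho s/8$.

On $\mathcal X$, the Berry–Esseen theorem provides constants $C_2$ and $D$, not depending on $c$ or $y$, such that for all real $t$, each fixed $y\ge1$ and large $s$,
$$\Pi_X(t<\iota\le t+1)\le C_2/\sqrt s,\qquad\Pi_X\{\log(Jy)\le\iota\le\log(Jy)+D\}\ge1/\sqrt s.$$
For the second bound, $D$ is chosen so that the normal approximation exceeds the Berry–Esseen error by at least $1/\sqrt s$.

Write $Y(v)=e^{\iota(v)}/J$. The likelihood of $P_w$ is proportional to the sum of $Y$ over list $w$. For a fresh word, $E\{\varphi(v)\mid X\}=J^{-1}\int(\varphi/Y)\,d\Pi_X$. Summing over unit intervals of $\iota$ and using Hoeffding's inequality, we obtain on $\mathcal X$, conditionally on $X$,
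$$EY=\frac1J,\qquad\Pr(Y\ge y)\ge\frac1{Jye^D\sqrt s},\qquad\Pr(Y>1)\le\frac{2C_2}{J\sqrt s},$$
$$E\{Y^2I(Y\le1)\}\le\frac{2C_2}{J\sqrt s},\qquad\Pr(Y>1,\ |v|<3\rho s/4)\le\frac{\exp(-\rho^2s/32)}J.$$

Condition on $(\theta,X)$ in $\mathcal E'\cap\mathcal X$ and on the position of the true word, which has $Y\le1$. Take $y\ge8/\alpha$, and consider three events.

(i) Some word has $Y\ge y$. This fails with probability at most $\exp\{-c/(ye^D)\}+o(1)$.

(ii) No list has two words with $Y>1$, and every such word has at least $3\rho s/4$ ones. This fails with probability at most $4NC_2^2/s+N\exp(-\rho^2s/32)\to0$.

(iii) In every list, the values $Y\le1$ total at most $2+\alpha y/4\le\alpha y/2$. The fresh words of a list contribute a sum with mean at most 1 and variance at most $2C_2/\sqrt s$. By Chebyshev's inequality, the event fails with probability at most $32cC_2/(\alpha y)^2$.

When all three occur, the list selected by the MLE has total at least $y$. It therefore contains exactly one word $v^*$ with $Y>1$, and its other words have posterior probability at most $\alpha/2$ in total. The plug-in LIS is at most $\alpha/2$ throughout the support of $v^*$, so rule (1) makes $R\ge3\rho s/4$ rejections. Consequently
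$$\mathbb P(\mathcal E,\ R\ge\rho s/2)\ge(1-2\zeta)\,q(c,y)-o(1),\qquad q(c,y)=1-e^{-c/(ye^D)}-\frac{32cC_2}{\alpha^2y^2}.$$
By lemma 5 and the selection principle, there are a codebook and a member $P_w$ such that
$$P_w\{R\ge\rho s/2,\ N_{10}\ge(1-5\tau)R\}\ge(1-2\zeta)\,q(c,y)-o(1).\tag{11}$$
For any $c>0$, $q(c,y)$ is positive when $y$ is large. Since $1-5\tau>\alpha$, this proves (b). Moreover $q(c,c^{3/4})\to1$ as $c\to\infty$. Taking $\tau$ and $\zeta$ small and then $c$ large, bound (11) gives the assertion about FDR in (c).

It remains to control total variation. The distance between $f^{\otimes s}$ and the law of $(X_i)_{i\le s}$ under $P_w$ is
$$d_w=\int\Big\{1-\sum_{v\in\text{list }w}Y(v)\Big\}_+df^{\otimes s}.$$
Keep only the terms with $Y\le s^{-2}$. For fixed $X$ and a random list, their sum has mean $\Pi_X(\iota\le\log J-2\log s)$ and variance at most $s^{-2}$. Hence $\mathbb Ed_w\le1-\mathbb P(\mathcal E')+1/s\to\zeta$.

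Changing one word changes $d_w$ by at most $1/J$. McDiarmid's inequality and a union bound thus give $\max_wd_w\le2\zeta$ with probability tending to 1. We include this event when selecting the codebook. Any two members are then within $4\zeta$, and we take $4\zeta\le\varepsilon$. ∎

## Appendix B: Proofs of other results

### B.1. Proof of lemma 1

Condition on $\xi$. At most $s$ summands of $\tilde H$ are non-zero. By assumption 1(b) and Hoeffding's lemma,
$$E(e^{t\tilde H}\mid\xi)\le\{\exp(\kappa^2t^2B^2/8)\}^{s/\kappa}=\exp(\kappa st^2B^2/8).$$
Comparing second derivatives at $t=0$ gives the variance bound. ∎

### B.2. Proof of lemma 2

Take $\psi_0$ from assumption 2(b) with error $\eta_0$, and let $M_0\ge1$ bound it. Take $A$ and $M$ from assumption 2(a) with error $\eta_0/M_0$. The residuals $\tilde\Delta_z$ formed with $\psi_0$ and integration over $A$ satisfy $\int_A|\tilde\Delta_z|\le2\eta_0$. Also $|\tilde\Delta_0|/f_0\le1+M_0$ and $F_0(A)\ge\frac12$. Define the bounded function
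$$\psi(x,y)=\psi_0(x,y)+\tilde\Delta_0(x)/\{f_0(x)F_0(A)\}.$$
Its residuals are $\Delta_z=\tilde\Delta_z-\tilde\Delta_0F_z(A)/F_0(A)$, which have the required properties. ∎

### B.3. Verification of assumption 2

In case (i), take $A=\{M^{-1}\le f_1/f_0\le M\}$ with $M$ large. Choose a set $S$ with $F_0(S)\ne F_1(S)$, and let
$$\psi(x,y)=\{I(y\in S)-F_1(S)\}/\{F_0(S)-F_1(S)\}.$$
The error in part (b) is then 0.

In case (ii), a long interval serves as $A$. For part (b), choose $t$ with $F_z(|x|>t)\le\eta/3$ for all $z$. The function $I(z\in\Xi_0)f_z(x)/f_0(x)$ is continuous on the compact set $[-t,t]\times\Xi$. It is therefore within $\eta/3$ of a polynomial $\sum_kc_k(x)z^k$. The Hermite polynomials satisfy $\int\mathrm{He}_k\,dF_z=z^k$. Take
$$\psi(x,y)=I(|x|\le t,\ |y|\le t')\sum_kc_k(x)\,\mathrm{He}_k(y),$$
with $t'$ large enough that truncation in $y$ contributes at most $\eta/3$, uniformly in $x$ and $z$. ∎

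### B.4. Proof of corollary 1

Let the true parameters be $\phi$, atoms $z_l$ and weights $c_l$. Consider parameters satisfying
$$\|\phi'-\phi\|_\infty\le(dm^b)^{-1},\qquad|z_l'-z_l|\le m^{-b-1},\qquad c_l'\ge(1-1/m)c_l.$$
For large $m$, their prior mass is at least
$$(2bdm^b)^{-d}\,(2a_2m^{b+1})^{-L}\,m^{-L}=\exp[-O\{(d+L)\log m\}].$$
Apply the chain rule for relative entropy to $\theta$, the atom labels and $X$. The three contributions are at most 2, $-s\log(1-1/m)\le2$ and $sm^{-2b-2}m^b/2\le1$ respectively. Marginalizing to $X$ cannot increase the divergence. Condition (4) thus holds with $K_m=O\{(d+L)\log m\}$, and theorem 2 applies. ∎
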